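\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{lemA}{Lemma A.1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}

\title{Asymptotic normality of maximum likelihood estimators for controlled branching processes: arbitrary controls and a sharp growth criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a controlled branching process, the number of progenitors in each generation is a random function of the population size. The maximum likelihood estimator of the offspring distribution based on the family tree is known to be asymptotically normal when the process is supercritical and grows at an exactly geometric rate. The dependence of this property on the control is investigated. Firstly, with no assumption on the control, asymptotic normality is proved for every linear functional that is uncorrelated with the number of offspring and has a moment of order greater than two. This is optimal: every law on the real line is the limit of the normalized error of the offspring mean for some asymptotically linear control. Secondly, for regular controls, the usual central limit theorem is shown to hold for all the estimators if and only if the expected increment of the population tends to infinity with its size. The limit law is identified in the opposite case. Finally, supercritical processes are treated without a mean or variance for the control and with a random growth factor.
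\end{abstract}

\section{Introduction}

A controlled branching process (CBP) describes a population in which a mechanism depending on the current size decides how many individuals reproduce. These progenitors then have independent and identically distributed (i.i.d.) numbers of offspring. The model goes back to Sevast'yanov and Zubkov (1974) and, for random controls, to Yanev (1976). It accommodates immigration, emigration, predation and restocking. Accordingly, its paths may be recurrent, or may grow linearly, polynomially or geometrically.

For the Bienaym\'e--Galton--Watson process, the asymptotic normality of the maximum likelihood estimators (MLEs) of the offspring probabilities, mean and variance is due to Dion (1974, 1975). It was extended to deterministic controls by Gonz\'alez et al.\ (2004, 2005a), and to random controls by Gonz\'alez, Minuesa and del Puerto (2016, Theorems 3.6 and 3.8), who also treated the control parameters. This last paper is the closest to ours. It assumes that the process is supercritical and that, on the explosion set, the population size divided by a geometric sequence has a positive finite limit.

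Later work includes minimum disparity estimation for supercritical processes (Gonz\'alez et al., 2017), the existence of consistent estimators when the family tree is not observed (Braunsteins et al., 2025), and large deviations of one-step ratios for controls with a random slope (Gonz\'alez et al., 2026). To our knowledge, the hypotheses for the normality of the MLEs have not been relaxed. At criticality, estimators of the offspring mean may converge to functionals of a diffusion. This was shown by Wei and Winnicki (1990) and Sriram et al.\ (1991) for processes with immigration, and by Sriram et al.\ (2007) for a least squares estimator in CBPs. On the other hand, Rahimov (2008) obtained normal limits for critical processes whose immigration increases with time.

Our aim is to determine which part of the theorem of Gonz\'alez et al.\ (2016) depends on the control, and in what way. Firstly, we show that only one direction of the parameter space does. In all directions orthogonal to the offspring mean, and under a $2+\delta$ moment condition, the MLE is asymptotically normal for \emph{every} control (Theorem \ref{thm:universal}). In the direction of the mean, \emph{every} limit law occurs (Theorem \ref{thm:anylaw}). Secondly, for regular controls we give a necessary and sufficient condition for the full central limit theorem: the population must grow faster than linearly, by however little (Theorem \ref{thm:drift}). We also treat supercritical controls with a random slope (Theorem \ref{thm:slope}) and the control parameters (Theorem \ref{thm:control}). Each of Theorems \ref{thm:drift} and \ref{thm:slope} contains the earlier central limit theorem for the offspring parameters, with the same offspring moments.

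Section \ref{sec:model} fixes the notation and recalls the known result. Arbitrary controls are studied in Section \ref{sec:arbitrary} and regular ones in Section \ref{sec:regular}. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusions} some final comments. The theorems are proved in Appendices A to D.

\section{The Probability Model}\label{sec:model}

Let $Z_0$ be a fixed non-negative integer and
\[
Z_{n+1}=\sum_{j=1}^{N_n}X_{nj},\qquad N_n=\phi_n(Z_n),\qquad n\geq0 .
\]
The $X_{nj}$ are independent copies of a non-negative integer valued variable $X$ with law $p=\{p_k\}_{k\ge0}$, mean $m$ and variance $\sigma^2$. We assume throughout that $0<\sigma^2<\infty$, so that $m>0$. The controls $\{\phi_n(k)\}_{k\geq0}$, $n\ge0$, take non-negative integer values. They are independent for different $n$ and independent of the $X_{nj}$, and the law of $\phi_n(k)$ does not depend on $n$. Thus $\{Z_n\}$ is a homogeneous Markov chain. Zero need not be absorbing. When they exist, we write $\varepsilon(k)=E[\phi_0(k)]$ and $\sigma^2(k)=Var[\phi_0(k)]$. Put
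\[
Y_n=\sum_{l=0}^nZ_l,\qquad \Delta_n=\sum_{l=0}^nN_l,\qquad \D=\{Z_n\to\infty\},\qquad \mathcal S=\{\Delta_n\to\infty\},
\]
and $P_\D=P[\,\cdot\mid\D]$. Notice that $\D\subseteq\mathcal S$.

The MLEs based on the family tree up to generation $n$ are (Gonz\'alez et al., 2016, Section 3)
\[
\widehat p_{k,n}=\frac1{\Delta_{n-1}}\sum_{l<n}\sum_{j=1}^{N_l}I_{\{X_{lj}=k\}},\qquad
\widehat m_n=\frac{Y_n-Z_0}{\Delta_{n-1}},\qquad
\widehat\sigma^2_n=\sum_k(k-\widehat m_n)^2\widehat p_{k,n}.
\]
To study them together, let $L^r$ be the set of real functions $h$ with $E|h(X)|^r<\infty$. For $h\in L^2$, write
\[
s^2(h)=Var[h(X)],\qquad c(h)=\frac{Cov[h(X),X]}{\sigma},\qquad H_l=\sum_{j=1}^{N_l}\bigl(h(X_{lj})-E[h(X)]\bigr),
\]
and define
\[
G_n(h)=\Delta_{n-1}^{1/2}\sum_kh(k)(\widehat p_{k,n}-p_k)=\Delta_{n-1}^{-1/2}\sum_{l<n}H_l,\qquad
T_n=\frac{\Delta_{n-1}^{1/2}(\widehat m_n-m)}{\sigma}.
\]
Both are set to zero if $\Delta_{n-1}=0$. Since $G_n$ is linear in $h$, limit theorems for all $h$ in a vector space yield joint limit theorems by the Cram\'er--Wold device.

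Gonz\'alez et al.\ (2016) work under the following hypotheses:
\begin{enumerate}
\item[(a)] $\varepsilon(k)/k\to\tau<\infty$, and $\{\sigma^2(k)/k\}_{k\geq1}$ is bounded;
\item[(b)] $\tau_m=\tau m>1$ and $P[\D]>0$;
\item[(c)] $Z_n/\tau_m^n$ converges almost surely (a.s.) to a finite $W$ with $P[W>0]>0$;
\item[(d)] $\{W>0\}=\D$ a.s.
\end{enumerate}
Their Theorem 3.6 states that the three estimators are strongly consistent on $\D$. It also states that their errors, multiplied by $\Delta_{n-1}^{1/2}$, have centred normal limits under every probability $P'\ll P_\D$. The limiting variances are $p_k(1-p_k)$, $\sigma^2$ and, if $E[X^4]<\infty$, $Var[(X-m)^2]$.

\section{Maximum Likelihood Estimators with Arbitrary Control}\label{sec:arbitrary}

Nothing is assumed about the control in this section. We begin with a classical observation. List the offspring numbers of the progenitors, generation by generation, as $X_1,X_2,\ldots$, and complete the list with independent copies of $X$ if it is finite. Each entry is independent of the variables that determine its place in the list, so the sequence is i.i.d. The estimator $\widehat p_{\cdot,n}$ is the empirical law of its first $\Delta_{n-1}$ terms. The strong law and the law of the iterated logarithm therefore give:

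\begin{prop}\label{prop:basic}
Almost surely on $\mathcal S$, one has $\widehat p_{k,n}\to p_k$, $\widehat m_n\to m$, $\widehat\sigma_n^2\to\sigma^2$ and $\Delta_{n-1}^{1/2}(\widehat m_n-m)^2\to0$.
\end{prop}

By the last assertion, $\Delta_{n-1}^{1/2}(\widehat\sigma^2_n-\sigma^2)$ has the same limit laws as $G_n(h)$ with $h(k)=(k-m)^2$. Hence it is enough to study $G_n$.

\begin{thm}\label{thm:universal}
Let $h\in L^{2+\delta}$ for some $\delta>0$, with $c(h)=0$. For every CBP the following hold.
\begin{enumerate}
\item[(i)] On an extension of the probability space there are $N(0,s^2(h))$ variables $\xi_n$, each independent of the whole sequence $\{(Z_l,N_l)\}_{l\geq0}$, such that
\[
P\bigl[|G_n(h)-\xi_n|>\eta,\ \Delta_{n-1}\geq Kn\bigr]\leq C\eta^{-2}K^{-\alpha},\qquad n\geq1,\ K\geq1,\ \eta>0 .
\]
The constants $C,\alpha>0$ depend only on $p$, $h$ and $\delta$.
\item[(ii)] If $P[\mathcal S]>0$, then $G_n(h)\tod N(0,s^2(h))$ under every $P'\ll P[\,\cdot\mid\mathcal S]$.
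\end{enumerate}
\end{thm}

See Appendix A for the proof. The restriction $c(h)=0$ excludes $T_n$. The next result shows that no limit theorem for $T_n$ is possible in this generality, even under hypothesis (a).

\begin{thm}\label{thm:anylaw}
Let $p$ be any offspring law with $0<\sigma^2<\infty$, and let $\nu$ be any probability law on $\R$. There is a deterministic control $\phi$, with $\phi(k)/k\to1/m$, such that for every $Z_0$
\[
Z_n/n\to\infty\ \text{ a.s.}\qquad\text{and}\qquad T_n\tod\nu .
\]
\end{thm}

The control is constructed in Appendix B. Together, the two theorems describe all the possible joint limit laws of the MLEs on the explosion set.

\begin{cor}\label{cor:all}
Suppose that $E[X^{2+\delta}]<\infty$ and $h\in L^{2+\delta}$ for some $\delta>0$.
\begin{enumerate}
\item[(i)] For any control such that $P[\D]>0$ and $T_n\tod T$ under $P_\D$, one has
\[
G_n(h)\tod c(h)T+\bigl(s^2(h)-c(h)^2\bigr)^{1/2}\xi\qquad\text{under }P_\D,
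\]
where $\xi$ is standard normal and independent of $T$. Every law of $T$ occurs for some control.
\item[(ii)] $G_n(h)\tod N(0,s^2(h))$ under $P_\D$ for all controls with $P[\D]>0$ if and only if $c(h)=0$.
\end{enumerate}
\end{cor}

Indeed, let $h^\perp(k)=h(k)-c(h)k/\sigma$. Then $c(h^\perp)=0$ and $G_n(h)=c(h)T_n+G_n(h^\perp)$. On $\D$, Proposition \ref{prop:basic} gives $\Delta_{n-1}/n\sim Y_n/(mn)\to\infty$. Since $\D$ and $T_n$ are determined by $\{(Z_l,N_l)\}$, Theorem \ref{thm:universal}(i) applied to $h^\perp$ gives the convergence in (i). The remaining assertions follow from Theorems \ref{thm:universal}(ii) and \ref{thm:anylaw}.

\begin{remark}
\begin{enumerate}
\item[(i)] The control sees only the total offspring of each generation, and this is the reason behind Theorem \ref{thm:universal}. Its proof uses a quantitative conditional central limit theorem, obtained by the Fourier method of Steck (1957) and Holst (1981). A related phenomenon is familiar for Gaussian sequential trials, where a secondary statistic is affected through its correlation with the one used for stopping (Whitehead, 1986).
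\item[(ii)] If $\nu$ is the point mass at $3$, Theorem \ref{thm:anylaw} gives a process for which the coverage of the usual $95\%$ confidence interval for $m$ tends to zero.
\end{enumerate}
\end{remark}

\section{Maximum Likelihood Estimators with Regular Control}\label{sec:regular}

Throughout this section $P[\D]>0$, and every convergence in distribution is asserted under every $P'\ll P_\D$.

\subsection{Asymptotic behaviour for the offspring parameters}

Let $g(k)=m\varepsilon(k)-k$ be the expected increment of a population of size $k$. We shall use the following conditions.
\begin{enumerate}
\item[(V)] Each $\phi_0(k)$ has finite variance, and $\{\sigma^2(k)/k\}_{k\ge1}$ is bounded.
\item[(R)] $g(k)/\gamma(k)\to1$ for some $\gamma:(0,\infty)\to(0,\infty)$ such that $\gamma(x)$ and $x/\gamma(x)$ are non-decreasing.
\item[(N)] $\sigma^2(k)/k\to\beta\in[0,\infty)$ and $k^{-1/2}(\phi_0(k)-\varepsilon(k))$ converges in law to $N(0,\beta)$.
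\end{enumerate}
Any positive concave function on $(0,\infty)$ can serve as $\gamma$. Under (R), the limits
\[
a=\lim_{k\to\infty} g(k)\in(0,\infty],\qquad \tau=\lim_{k\to\infty}\varepsilon(k)/k\in[1/m,\infty)
\]
exist. Hypotheses (a) and (b) imply (V) and (R) with $\gamma(x)=(\tau_m-1)x$. Condition (N) holds for deterministic controls and for sums of $d(k)\sim k$ i.i.d.\ variables of finite variance.

\begin{thm}\label{thm:drift}
Assume (V) and (R), and let $h\in L^2$.
\begin{enumerate}
\item[(i)] If $a=\infty$, then $Z_n/n\to\infty$ in $P_\D$-probability and $G_n(h)\tod N(0,s^2(h))$.
\item[(ii)] Suppose that $a<\infty$ and that (N) holds. Put $v=\sigma^2/m+m^2\beta$ and $\omega=\sigma(mv)^{-1/2}$. Let $d\X_t=a\,dt+(v\X_t)^{1/2}d\mathcal W_t$, $\X_0=0$, where $\mathcal W$ is a Brownian motion, and let
\[
Q=(\X_1-a)\Bigl(v\int_0^1\X_t\,dt\Bigr)^{-1/2}.
\]
Then $Q$ is integrable with $E[Q]<0$, $Z_n/n\tod\X_1$, and
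\[
G_n(h)\tod \omega c(h)Q+\bigl(s^2(h)-\omega^2c(h)^2\bigr)^{1/2}\xi,
\]
where $\xi$ is standard normal and independent of $Q$.
\end{enumerate}
Consequently, under (V), (R) and (N),
\[
G_n(h)\tod N(0,s^2(h))\quad\Longleftrightarrow\quad m\varepsilon(k)-k\to\infty\ \text{ or }\ c(h)=0 .
\]
\end{thm}

See Appendix C for the proof. In the supercritical case, the assumptions on the mean and variance of the control can be removed as well.

\begin{thm}\label{thm:slope}
Suppose that $\phi_0(k)/k$ converges in law to a variable $\Lambda$ with values in $(0,\infty)$, that $E[\log(m\Lambda)]>0$, and that
\begin{equation}\label{eq:lower}
\int_0^\infty\sup_{k\geq0}P\bigl[1+\phi_0(k)\leq e^{-x}(1+k)\bigr]\,dx<\infty .
\end{equation}
Then $G_n(h)\tod N(0,s^2(h))$ for every $h\in L^2$.
\end{thm}

This is proved in Appendix D.

\begin{remark}
\begin{enumerate}
\item[(i)] Under Theorem \ref{thm:drift}(i) or Theorem \ref{thm:slope}, the errors of finitely many $\widehat p_{k,n}$, of $\widehat m_n$ and, if $E[X^4]<\infty$, of $\widehat\sigma_n^2$ are jointly asymptotically normal after multiplication by $\Delta_{n-1}^{1/2}$. The limiting covariances are those of $I_{\{X=k\}}$, $X$ and $(X-m)^2$. In particular, hypotheses (c) and (d) are unnecessary.
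\item[(ii)] Hypotheses (a) and (b) imply those of Theorem \ref{thm:slope}, with $\Lambda=\tau$. The probability in \eqref{eq:lower} vanishes unless $1+k\geq e^x$. In that case, for large $x$, it is $O(1/k)=O(e^{-x})$ by Chebyshev's inequality.
\item[(iii)] For some critical processes a deterministic growth rate is known (Gonz\'alez et al., 2005b), and normality can then be deduced from the classical theorem on random sums. Theorem \ref{thm:drift}(i) needs no such rate. Its proof predicts $Y_{n-1}$ from a stopping time before which only a small part of the sample has been collected.
\item[(iv)] The functional $Q$ is the one that arises for the offspring mean of a critical process with immigration (Sriram et al., 1991). Part (ii) of Theorem \ref{thm:drift} follows the diffusion approach of that paper and of Sriram et al.\ (2007). It shows that part (i) is sharp.
\end{enumerate}
\end{remark}

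\subsection{Asymptotic behaviour for the control parameters}

Consider the power series controls
\begin{equation}\label{eq:power}
P[\phi_0(k)=j]=a_k(j)\theta^j/A(\theta)^{d(k)},\qquad j\geq0,
\end{equation}
where $\theta$ ranges over an open interval of $(0,\infty)$, $A$ is the series of a non-degenerate power series law, and the $d(k)$ are known non-negative integers with $d(k)/k\to1$. The generating function of $\phi_0(k)$ is $(A(\theta s)/A(\theta))^{d(k)}$. Hence $\phi_0(k)$ is distributed as a sum of $d(k)$ i.i.d.\ variables with mean $\mu=\mu(\theta)=\theta A'(\theta)/A(\theta)$ and variance $\beta=\theta\mu'(\theta)$, and (V) and (N) hold. The likelihood equations give
\[
\widehat\mu_n=\Delta_{n-1}\Big/\sum_{l<n}d(Z_l),\qquad \widehat\tau_{m,n}=\widehat m_n\widehat\mu_n
\]
as the MLEs of $\mu$ and $\tau_m=m\mu$.

\begin{thm}\label{thm:control}
Assume (V), (R) and (N), with $a=\infty$, and put
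\[
M_n=Y_{n-1}^{-1/2}\sum_{l<n}\bigl(N_l-\varepsilon(Z_l)\bigr).
\]
\begin{enumerate}
\item[(i)] For $h\in L^2$, the pair $(G_n(h),M_n)$ converges in distribution to a pair of independent $N(0,s^2(h))$ and $N(0,\beta)$ variables.
\item[(ii)] Under \eqref{eq:power}, $\widehat\mu_n$ and $\widehat\tau_{m,n}$ are strongly consistent on $\D$, and
\[
Y_{n-1}^{1/2}\begin{pmatrix}\widehat\mu_n-\mu\\ \widehat\tau_{m,n}-\tau_m\end{pmatrix}\tod
N\left(0,\begin{pmatrix}\beta&m\beta\\ m\beta&\sigma^2\mu+m^2\beta\end{pmatrix}\right).
\]
\end{enumerate}
\end{thm}

The proof is included in Appendix C.

\begin{remark}
Part (ii) applies if $\tau_m>1$, and also if $\tau_m=1$ and $d(k)-k\sim\gamma(k)\to\infty$ with $\gamma$ as in (R). Theorem 3.8 of Gonz\'alez et al.\ (2016) gives the consistency and the two marginal limits under $P_\D$ when $d(k)=k$ and $\tau_m>1$.
\end{remark}

\section{Examples}\label{sec:examples}

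\emph{Predation with restocking.} Let $X$ be bounded and let $\phi_0(k)$ be binomial with parameters $k+r(k)$ and $q\in(0,1)$, where $mq=1$. The process is critical, $g(k)=r(k)$, and $\beta=q(1-q)$ whenever $r(k)=o(k)$. If $r(k)$ is equivalent to $\log\log k$, to $k^{1/2}$ or to $k/\log k$, then Theorems \ref{thm:drift}(i) and \ref{thm:control} show that the usual confidence intervals for $p_k$, $m$, $\sigma^2$ and $q$ are asymptotically valid on $\D$. If $r(k)$ is a constant $a>v/2$, the normalized error of $\widehat p_{k,n}$ has a limit law with mean $\omega p_k(k-m)E[Q]/\sigma$. In all these cases $P[\D]>0$ for large $Z_0$, because a Taylor expansion shows that, for small $u>0$, $(1+Z_n)^{-u}$ is a supermartingale outside a finite set.

\emph{A fluctuating environment.} Let $\phi_n(k)=\lceil\Lambda_nk\rceil$, where the $\Lambda_n$ are positive and i.i.d.\ with $E|\log\Lambda_0|<\infty$ and $E[\log(m\Lambda_0)]>0$. Hypothesis (a) fails unless $\Lambda_0$ is constant. Theorem \ref{thm:slope} applies on $\D$, since $(1+\phi_0(k))/(1+k)\geq\min\{1,\Lambda_0\}$.

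\emph{A test that is valid for every control.} If $p$ is a Poisson law, then $h(k)=(k-m)^2-k$ has $c(h)=0$ and $s^2(h)=2m^2$. By Proposition \ref{prop:basic} and Theorem \ref{thm:universal},
\[
(\Delta_{n-1}/2)^{1/2}\bigl(\widehat\sigma_n^2/\widehat m_n-1\bigr)\tod N(0,1)\qquad\text{under }P[\,\cdot\mid\mathcal S].
\]
Thus the dispersion test for Poisson reproduction has the correct asymptotic level whatever the control may be.

\section{Concluding Remarks}\label{sec:conclusions}

The control influences the limit law of the MLE of the offspring distribution through the single variable $T_n$, and it can give that variable any limit law. For regular controls, the boundary of the usual normal theory lies between linear and superlinear growth, well inside the critical class.

Some questions remain open. We do not know the optimal moment condition in Theorem \ref{thm:universal}, nor whether (N) is needed for the necessity part of Theorem \ref{thm:drift}. Our results for $\widehat m_n$, $\widehat\mu_n$ and $\widehat\tau_{m,n}$ require only the numbers of individuals and progenitors to be observed. We make no claim about the other estimators that the expectation-maximization algorithm produces from incomplete samples.

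\section*{Appendix A. Proof of Theorem \ref{thm:universal}}

In all the appendices, $C$ and $c$ are positive constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $S_N$ is a sum of $N$ independent copies of $X$. The $\sigma$-field $\F_l$ is generated by the offspring and control variables of the generations before $l$.

We may suppose that $E[h(X)]=0$ and $s^2(h)=1$.

\begin{lemA}
Let $X_1,\ldots,X_N$ be independent copies of $X$ with sum $S_N$, let $W_N=N^{-1/2}\sum_{j\leq N}h(X_j)$, and let $U$ be an independent uniform variable on $(0,1)$. There is a function $\zeta$ of $(S_N,W_N,U)$ which is standard normal, is independent of $S_N$, and satisfies $E[(W_N-\zeta)^2]\leq CN^{-\alpha}$. Here $C$ and $\alpha\in(0,1)$ do not depend on $N$.
\end{lemA}

\begin{proof}
After an affine change of $X$, we may assume that it is integer valued with maximal span one. Then $f(t)=E[e^{\ii tX}]$ satisfies $|f(t)|\leq1-ct^2$ for $|t|\leq\pi$. Write $h$ for $h(X)$, and put $f(t,y)=E[e^{\ii tX+\ii yh}]$ and $\kappa=\delta/(2+\delta)$. By H\"older's inequality, $|h||X|^{1+\kappa}$, $h^2|X|^\kappa$ and $|h|^{2+\kappa}$ are integrable. Since $E[h]=E[hX]=0$ and $E[h^2]=1$, for $|y|\le1$ we have
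\begin{align*}
f(t,y)-f(t)e^{-y^2/2}={}&\ii yE\bigl[h(e^{\ii tX}-1-\ii tX)\bigr]\\
&-\frac{y^2}2E\bigl[(h^2-1)(e^{\ii tX}-1)\bigr]+O(|y|^{2+\kappa}).
\end{align*}
The modulus of this difference is at most $C|y|(|t|+|y|)^{1+\kappa}$, and hence at most $C|y|^\kappa(t^2+y^2)$. So there is $y_0>0$ such that both $|f(t,y)|$ and $|f(t)|e^{-y^2/2}$ are bounded by $e^{-c(t^2+y^2)}$ for $|t|\leq\pi$, $|y|\leq y_0$. In this region,
\[
\bigl|f(t,y)^N-f(t)^Ne^{-Ny^2/2}\bigr|\leq CN|y|(|t|+|y|)^{1+\kappa}e^{-cN(t^2+y^2)} .
\]
Take $y=uN^{-1/2}$ and apply Fourier inversion in $t$. For every integer $z$ and $|u|\leq y_0N^{1/2}$,
\[
\bigl|E[e^{\ii uW_N}I_{\{S_N=z\}}]-e^{-u^2/2}P[S_N=z]\bigr|\leq CN^{-(1+\kappa)/2}|u|e^{-cu^2}.
\]
Let $F(\cdot\mid z)$ be the distribution function of $W_N$ given $S_N=z$, and let $D(z)=\sup_x|F(x\mid z)-\Phi(x)|$. Esseen's smoothing inequality gives
\[
D(z)P[S_N=z]\leq CN^{-(1+\kappa)/2}+CN^{-1/2}P[S_N=z].
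\]
Sum this over $|z-E[S_N]|\leq N^{1/2+\kappa/6}$, and use $D\le1$ and Chebyshev's inequality for the other values of $z$. The result is $E[D(S_N)]\leq CN^{-\kappa/3}$.

Define
\[
\zeta=\Phi^{-1}\bigl((1-U)F(W_N-\mid S_N)+UF(W_N\mid S_N)\bigr).
\]
Given $S_N$, this variable is standard normal, and $|\Phi(\zeta)-\Phi(W_N)|\leq D(S_N)$. Let $\epsilon=N^{-\kappa/9}$. Outside an event of probability at most $C\epsilon$, we have $D(S_N)\leq\epsilon^2$ and $2\epsilon\leq\Phi(\zeta)\leq1-2\epsilon$. As $\Phi^{-1}$ is Lipschitz with constant $C/\epsilon$ on $[\epsilon,1-\epsilon]$, we then have $|W_N-\zeta|\leq C\epsilon$. By Rosenthal's inequality, $E|W_N-\zeta|^{2+\delta}\leq C$. H\"older's inequality on the exceptional event now gives $E[(W_N-\zeta)^2]\leq C\epsilon^2+C\epsilon^\kappa$. So we may take $\alpha=\kappa^2/9$.
\end{proof}

\emph{(i)} Adjoin independent uniform variables $U_l$. Let $\zeta_l$ be obtained from Lemma A.1 applied to $(X_{l1},\ldots,X_{lN_l},U_l)$, with $\zeta_l=\Phi^{-1}(U_l)$ if $N_l=0$. Let $\mathcal G=\sigma(Z_l,N_l:l\geq0)$. The likelihood of the family tree is a product of control probabilities, which involve only the $(Z_l,N_l)$, and of offspring probabilities. Hence, given $\mathcal G$, the vectors $(X_{l1},\ldots,X_{lN_l})$ are independent, and each has the law of an i.i.d.\ sample conditioned on its sum. It follows that the $\zeta_l$ are i.i.d.\ standard normal variables, independent of $\mathcal G$. Thus
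\[
\xi_n=\Delta_{n-1}^{-1/2}\sum_{l<n}N_l^{1/2}\zeta_l\qquad(\xi_n=\zeta_0\text{ if }\Delta_{n-1}=0)
\]
is standard normal and independent of $\mathcal G$.

Let $R_l=H_l-N_l^{1/2}\zeta_l$. Given $\F_l$, $N_l$ and $U_0,\ldots,U_{l-1}$, it has mean zero and variance at most $CN_l^{1-\alpha}$. By orthogonality and H\"older's inequality, for $y>0$,
\[
E\Bigl[\Bigl(\sum_{l<n}R_lI_{\{\Delta_l\leq2yn\}}\Bigr)^2\Bigr]\leq CE\Bigl[\sum_{l<n}N_l^{1-\alpha}I_{\{\Delta_l\leq2yn\}}\Bigr]\leq Cn^\alpha(2yn)^{1-\alpha}.
\]
Therefore
\[
P\bigl[|G_n(h)-\xi_n|>\eta,\ yn\leq\Delta_{n-1}\leq2yn\bigr]\leq C\eta^{-2}y^{-\alpha}.
\]
Summing over $y=2^iK$, $i\geq0$, proves (i).

\emph{(ii)} Almost surely, the chain $\{Z_n\}$ either tends to infinity or enters a recurrent class. In the first case, and in a null recurrent class, $Y_n/n\to\infty$. In a positive recurrent class, $Y_n/n$ tends to the stationary mean, which is positive unless the class is $\{0\}$. On $\mathcal S$ we have $Y_n\sim m\Delta_{n-1}\to\infty$, so this exception is excluded. Hence, on $\mathcal S$, the limit $\ell=\lim_n\Delta_{n-1}/n\in(0,\infty]$ exists a.s.\ and takes countably many values. It suffices to consider a $P'$ under which $\ell$ is constant.

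Suppose that $\ell<\infty$, and use the i.i.d.\ list of Section \ref{sec:arbitrary}. The classical central limit theorem for $\sum_{j\leq\ell n}h(X_j)$ holds under every probability dominated by $P$ (R\'enyi, 1958). By Kolmogorov's inequality, $\ell n$ may be replaced by $\Delta_{n-1}$, as in Anscombe (1952). This proves the assertion in this case.

Suppose that $\ell=\infty$. By (i), $G_n(h)-\xi_n\to0$ in $P'$-probability. Let $\mathcal G_L$ be generated by $\mathcal G$ and by $(X_{l1},\ldots,X_{lN_l},U_l)$, $l<L$. Given $\mathcal G_L$, the $\zeta_l$ with $l\geq L$ are still i.i.d.\ standard normal. So, on $\mathcal S$, the law of $\xi_n$ given $\mathcal G_L$ tends to $N(0,1)$. The density of $P'$ may be replaced by its conditional expectation given $\bigvee_L\mathcal G_L$, and then approximated in mean by its conditional expectations given $\mathcal G_L$. Thus $\xi_n\tod N(0,1)$ under $P'$, and (ii) follows. \qed

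\section*{Appendix B. Proof of Theorem \ref{thm:anylaw}}

We first describe a programme that chooses the numbers of progenitors so as to perform rejection sampling on $T_n$. We then encode the state of the programme in the population size.

\emph{Step 1: the programme.} Let $b_0=1$, $b_j=2^{j^2}b_{j-1}$ and $b_{j,i}=2^{ij}b_j$. Fix a large $j_0$. Stage $j\geq j_0$ consists of the following states $x$, each with a nominal size $b(x)$:
\begin{itemize}
\item ascending states, of nominal sizes $2^{r/j}b_{j-1}$, $0\leq r\leq2j^3$;
\item for each $i=1,\ldots,j$, a \emph{trial} made of $j^4$ successive states of nominal size $b_{j,i}$;
\item descending states, of nominal sizes $2^{r/j}b_j$, $0\leq r\leq j^3$;
\item one waiting state, of nominal size $b_j$.
\end{itemize}
There are at most $2j^5$ of these states. Their nominal sizes lie in $[b_{j-1},b_{j+1}]$ and exceed $2^j$. Put $r(x)=r$ if $x$ is the $r$-th state of a trial, and $r(x)=1$ otherwise. Choose integers $N(x)$, with $|N(x)/b(x)-1|\leq1/j$ in stage $j$, such that the windows
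\[
\mathcal I_x=\{k:|k-mN(x)|\leq2r(x)b(x)^{2/3}\}
\]
are pairwise disjoint. This can be done one state at a time. Indeed, only the $O(j^5)$ states with nominal size within a factor two of $b(x)$ can interfere with $x$, and each excludes $O(j^4b(x)^{2/3})$ of the roughly $2b(x)/j$ available values.

The programme occupies one state $x_l$ in each generation $l$. It climbs through the ascending states of a stage. After the one of nominal size $b_{j,i}$, it runs through trial $i$. If $l$ is the last generation of this trial, put
\[
\chi_{j,i}=\frac{Z_{l+1}-mN(x_l)}{\sigma j^2b_{j,i}^{1/2}} .
\]
The trial succeeds if $\chi_{j,i}\in\mathcal A_j$, a set chosen in Step 3. If it fails and $i<j$, the ascent resumes at the next ascending state. Otherwise the programme goes down the descending states from nominal size $b_{j,i}$ to $b_j$, and then enters the waiting state $x$. It stays there until $Z_{l+1}\in\mathcal B_j$, and then moves to the first ascending state of stage $j+1$. The set $\mathcal B_j$ is chosen so that
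\[
j^{-7}\leq P[S_{N(x)}\in\mathcal B_j]\leq2j^{-7},
\]
which is possible because $\max_zP[S_N=z]\leq CN^{-1/2}$.

A generation in state $x$ has $N(x)$ progenitors, with one exception. If $x_l$ and $x_{l+1}$ belong to the same trial, then
\begin{equation}\label{eq:carry}
N_{l+1}=\bigl(N(x_{l+1})-N(x_l)+\lfloor Z_{l+1}/m\rfloor\bigr)^+ .
\end{equation}
In every case, $(x_{l+1},N_{l+1})$ is a function of $(x_l,Z_{l+1})$.

\emph{Step 2: the control.} If $k\in\mathcal I_x$, assign to $k$ the state and the number of progenitors $\phi(k)$ that the programme would choose after $(x,k)$. If $k$ lies in no window, assign to it an ascending state $x$ minimizing $|N(x)-k/m|$, and put $\phi(k)=N(x)$. The ratios of successive nominal sizes tend to one, so $\phi(k)/k\to1/m$.

In the resulting CBP, let $x_l$ be the state assigned to $Z_l$. By construction,
\begin{equation}\label{eq:invariant}
m|N_l-N(x_l)|\leq(2r(x_l)-1)b(x_l)^{2/3}.
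\end{equation}
Call generation $l$ \emph{faulty} if $|Z_{l+1}-mN_l|>b(x_l)^{2/3}$. In stage $j$ this has conditional probability at most $C2^{-j/3}$, by Chebyshev's inequality. If generation $l$ is not faulty, then $Z_{l+1}\in\mathcal I_{x_l}$ and the CBP makes the same move as the programme. The programme spends on average at most $2j^5+j^7$ generations in stage $j$. Hence, from any generation in stage $J$, the probability that a fault ever occurs is at most
\[
\epsilon_J=C\sum_{j\geq J}j^72^{-j/3}.
\]
We take $j_0$ so large that $\epsilon_{j_0}\leq1/2$. Then there are a.s.\ finitely many faults, after which the CBP passes through all subsequent stages in order. By the Borel--Cantelli lemma, it eventually waits at most $j^8$ generations in stage $j$. As $Z_l\geq c2^j$ during that stage, $Z_n/n\to\infty$ a.s.

Moreover, the CBP visits the first state of stage $J$ with probability tending to one as $J\to\infty$. From the first such visit onwards it coincides, with probability at least $1-\epsilon_J$, with a copy of the programme that is independent of the past. Finitely many initial generations do not affect the limit law of $T_n$. So it suffices to prove that $T_n\tod\nu$ for the programme, started at the first state of any stage. From now on we work with that process.

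\emph{Step 3: the acceptance sets.} We may generate all the trials in advance, whether they are used or not, from separate offspring variables. Then the $\chi_{j,i}$ and the geometric waiting times $D_j$ are independent, and their laws do not depend on the sets $\mathcal A_j$.

In a trial without faults, \eqref{eq:invariant} holds, so the trial has $j^4b_{j,i}(1+O(1/j))$ progenitors in total. By telescoping in \eqref{eq:carry}, the numerator of $\chi_{j,i}$ differs by at most $mj^4$ from the sum of the centred offspring numbers of these progenitors. The central limit theorem and Kolmogorov's inequality therefore give
\[
\max_{i\leq j}\sup_y|P[\chi_{j,i}\leq y]-\Phi(y)|\to0\qquad\text{as }j\to\infty.
\]
There are finite unions of non-degenerate intervals $\mathcal A^{(r)}$ such that the standard normal law conditioned on $\mathcal A^{(r)}$ tends to $\nu$. To obtain them, approximate $\nu$ by a finitely supported law, and surround each atom by a short interval whose normal probability is proportional to the mass of the atom. Let $\mathcal A_j=\mathcal A^{(r_j)}$, where $r_j\to\infty$ so slowly that $\min_{i\le j}P[\chi_{j,i}\in\mathcal A_j]\geq j^{-1/2}$ for large $j$, and
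\begin{equation}\label{eq:accept}
P[\chi_{j,i}\in\cdot\mid\chi_{j,i}\in\mathcal A_j]\to\nu\quad\text{weakly, uniformly in }i\leq j .
\end{equation}

\emph{Step 4: the limit.} Let $i(j)$ be the last trial run in stage $j$. By the Borel--Cantelli lemma, a.s.\ for all large $j$, stage $j$ has no faults, trial $i(j)$ succeeds, and $D_j\leq j^8$.

For large $j$ there are then at most $Cjb_{j,i(j)}$ progenitors before trial $i(j)$, and at most as many between its end and the end of the stage. Indeed, the ascent and the descent give geometric sums with ratio $2^{-1/j}$. There are at most $j^{10}$ other generations involved, each with at most $2^{1-j}b_{j,i(j)}$ progenitors.

By Kolmogorov's inequality, some partial sum of the first $Cjb_{j,i}$ centred offspring numbers exceeds $j^{7/4}b_{j,i}^{1/2}$ in modulus with probability $O(j^{-5/2})$. The same bound holds for the $Cjb_{j,i}$ offspring numbers that follow trial $i$ of stage $j$, if that trial is run. These bounds are summable over $i\leq j$ and $j$. Consequently, a.s.\ as $j\to\infty$,
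\begin{equation}\label{eq:frozen}
T_n=(1+o(1))\chi_{j,i(j)}+o(1),
\end{equation}
uniformly over those $n$ for which $x_{n-1}$ is the waiting state of stage $j$.

If $x_{n-1}$ is a non-waiting state of stage $j+1$, then $D_j$ takes one of at most $2(j+1)^5$ values, determined by $n$ and by the time at which the $j$-th wait began. This has probability $O(j^{-2})$ uniformly in $n$, and the probability tends to zero for fixed $j$ as $n\to\infty$. By dominated convergence, $x_{n-1}$ is a waiting state with probability tending to one.

Finally, let $\mathcal H$ be generated by all the $D_j$ and all the events $\{\chi_{j,i}\in\mathcal A_j\}$. The sequence $\{x_l\}$ is $\mathcal H$-measurable, and the stage of $x_{n-1}$ tends to infinity. Given $\mathcal H$, the variable $\chi_{j,i}$ of a successful trial has the conditional law in \eqref{eq:accept}. Hence \eqref{eq:accept} and \eqref{eq:frozen} give $T_n\tod\nu$. \qed

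\section*{Appendix C. Proofs of Theorems \ref{thm:drift} and \ref{thm:control}}

Write $Z_{l+1}=Z_l+g(Z_l)+e_l$. By (V) and (R), $m\varepsilon(k)\leq C(k\vee1)$, $E[e_l\mid\F_l]=0$, and
\[
E[e_l^2\mid\F_l]=\sigma^2\varepsilon(Z_l)+m^2\sigma^2(Z_l)\leq C(Z_l\vee1).
\]
The martingale $\sum_l(N_l-\varepsilon(Z_l))/(l+1+Y_l)$ has bounded second moments, because $\sum_l(1+Z_l)/(l+1+Y_l)^2\leq2$. Kronecker's lemma then gives
\begin{equation}\label{eq:ratio}
\Delta_{n-1}/Y_{n-1}\to\tau\qquad\text{a.s. on }\D .
\end{equation}

\subsection*{The case $a=\infty$}

Let $\zeta_l=H_l+b(N_l-\varepsilon(Z_l))$, where $b\in\R$ is arbitrary if (N) holds and $b=0$ otherwise. Put $q=\tau s^2(h)+b^2\beta$, the last term being absent if $b=0$. We shall prove that
\begin{equation}\label{eq:goal}
Y_{n-1}^{-1/2}\sum_{l<n}\zeta_l\tod N(0,q)\qquad\text{under }P'.
\end{equation}
Let $t(x)=x/\gamma(x)$. By (R), both $\gamma(ux)/\gamma(x)$ and $t(ux)/t(x)$ lie between $1$ and $u$, for all $u,x>0$.

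\emph{Step 1: superlinear growth.} Let $\pi(x)=\inf\{l:Z_l\geq x\}$, $x\geq1$. Given $R>1$, choose $k_0$ such that $g(k)\geq R$ for $k\geq k_0$. Fix integers $L<L'$. Let $\pi'$ be the smaller of $L'$ and the first $l\geq L$ with $Z_l\notin[k_0,x)$, and put $u=E[\pi'-L]$. On $\{\pi'>L\}$ we have
\[
Z_{\pi'}\leq Cx+\Bigl(\sum_{L\leq l<\pi'}e_l^2\Bigr)^{1/2}.
\]
Optional stopping therefore gives $Ru\leq Cx+(Cxu)^{1/2}\leq2Cx+u$, with $C$ independent of $R$. Letting $L'\to\infty$ and using Markov's inequality, we obtain
\[
P\Bigl[\pi(x)>L+\eta x,\ \inf_{l\geq L}Z_l\geq k_0\Bigr]\leq\frac{2C}{(R-1)\eta},\qquad\eta>0.
\]
Since $L$ and $R$ are arbitrary, $\pi(x)/x\to0$ in $P_\D$-probability. We can thus choose $w_n\to\infty$, with $w_n\leq\gamma(n)^{1/2}$, such that $\pi_n=\pi(nw_n)$ satisfies $P_\D[\pi_n\leq n/2]\to1$.

\emph{Step 2: the noise is negligible after $\pi_n$.} Work on $\{\pi_n\le n/2\}$, with $n$ so large that $g>0$ on $[nw_n/2,\infty)$. Let $\pi''$ be the smaller of $n$ and the first $l>\pi_n$ with $Z_l<nw_n/2$. For $\pi_n\leq l<\pi''$, put $u_l=e_l/(Z_l+g(Z_l))$. These are martingale differences, and the sum of their squares has expectation at most $2C/w_n$. Let $\Pi_l=\prod_{\pi_n\leq i<l}(1+u_i)$. By Doob's inequality and the bound $|\log(1+u)-u|\leq u^2$ for $|u|\leq1/2$,
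\[
\max_{\pi_n\leq l\leq\pi''}|\Pi_l-1|\to0\qquad\text{in probability}.
\]
The variables $\widetilde Z_l=Z_l/\Pi_l$ satisfy $\widetilde Z_{l+1}=\widetilde Z_l+g(Z_l)/\Pi_l$. In particular they increase, so that $Z_{\pi''}\geq nw_n\Pi_{\pi''}$, and $\pi''=n$ as soon as the above maximum is less than $1/2$.

Hence there are numbers $\eta_n\to0$ and events $\Omega_n$, with $P_\D[\Omega_n]\to1$, on which $\pi_n\leq n/2$ and
\begin{equation}\label{eq:regular}
\begin{aligned}
&Z_l\geq nw_n/2,\qquad |\log(Z_l/\widetilde Z_l)|\leq\eta_n, &&\pi_n\leq l\leq n,\\
&|\widetilde Z_{l+1}-\widetilde Z_l-\gamma(\widetilde Z_l)|\leq\eta_n\gamma(\widetilde Z_l), &&\pi_n\leq l<n .
\end{aligned}
\end{equation}
This already shows that $Z_n/n\to\infty$ in $P_\D$-probability. Below, $n$ is always taken sufficiently large. Put $Z_l^*=\max\{1,Z_0,\ldots,Z_l\}$. On $\Omega_n$ we have $Z_l^*\leq2\widetilde Z_l$ for $\pi_n\leq l\leq n$.

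\emph{Step 3: the early generations.} Fix $K\geq1/t(1)$. Define the stopping time $\rho\leq n-1$ and the non-decreasing adapted weights $B_l$ by
\[
\rho=\min\{l\geq0:n-l\leq Kt(Z_l^*)\},\qquad B_l=\max_{i\leq l}\,(n-i)^2\gamma(Z_i^*),\quad l<n .
\]
If $\rho\geq1$, then
\begin{equation}\label{eq:weights}
\sum_{l<\rho}\frac{Z_l^*}{B_l}\leq t(Z^*_{\rho-1})\sum_{l<\rho}\frac1{(n-l)^2}\leq\frac{n-\rho+1}{K(n-\rho)}\leq\frac2K .
\end{equation}
On $\Omega_n$, for $\pi_n\leq i<n$, \eqref{eq:regular} gives
\[
Y_{n-1}\geq\frac12\sum_{l=i}^{n-1}\widetilde Z_l\geq\frac{\gamma(\widetilde Z_i)}2\sum_{l=i}^{n-1}\Bigl(t(1)+\frac{l-i}2\Bigr)\geq c(n-i)^2\gamma(Z_i^*).
\]
For $i<\pi_n$, we have $(n-i)^2\gamma(Z^*_i)\leq4(n-\pi_n)^2\gamma(Z^*_{\pi_n})$. Thus $B_{n-1}\leq CY_{n-1}$ on $\Omega_n$, with $C$ independent of $K$.

Since $E[\zeta_l^2\mid\F_l]\leq CZ_l^*$, Doob's inequality and \eqref{eq:weights} show that the martingale $\widetilde M_j=\sum_{l<j\wedge\rho}B_l^{-1/2}\zeta_l$ satisfies $E[\max_j\widetilde M_j^2]\leq C/K$. By \eqref{eq:weights} and summation by parts, on $\Omega_n$,
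\begin{equation}\label{eq:early}
\begin{aligned}
\sum_{l<\rho}Z_l&\leq\frac{2B_{n-1}}K\leq\frac{C}KY_{n-1},\\
\Bigl|\sum_{l<\rho}\zeta_l\Bigr|&\leq2B_{n-1}^{1/2}\max_j|\widetilde M_j|\leq CY_{n-1}^{1/2}\max_j|\widetilde M_j| .
\end{aligned}
\end{equation}

\emph{Step 4: predicting the late generations.} On $\Omega_n$ we have $\rho\geq\pi_n$, because for $l<\pi_n$
\[
Kt(Z_l^*)\leq Knw_n/\gamma(n)\leq Kn/w_n<n/2<n-l .
\]
Let $F(x)=x+\gamma(x)$, and define the $\F_\rho$-measurable variables
\[
z_\rho=Z_\rho\vee1,\qquad z_{l+1}=F(z_l),\qquad V=\sum_{l=\rho}^{n-1}z_l .
\]
As $F$ increases and $F(x)/x$ does not increase, $|\log F(x)-\log F(y)|\leq|\log x-\log y|$. On $\Omega_n$, for $\rho\leq l<n$, \eqref{eq:regular} yields
\[
|\log\widetilde Z_{l+1}-\log F(\widetilde Z_l)|\leq\eta_n/t(\widetilde Z_l)\leq\eta_n/t(\widetilde Z_\rho).
\]
There are $n-\rho\leq Kt(Z_\rho^*)\leq2Kt(\widetilde Z_\rho)$ such steps. Hence $|\log(Z_l/z_l)|\leq(2K+2)\eta_n$ for $\rho\leq l<n$, and
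\begin{equation}\label{eq:predict}
V^{-1}\sum_{l=\rho}^{n-1}Z_l\to1\qquad\text{uniformly on }\Omega_n .
\end{equation}

\emph{Step 5: normality of the late generations.} Let $\psi_k$ be the characteristic function of $k^{-1/2}\zeta_l$ given $Z_l=k$. Conditioning on $N_l$ and using that $\phi_0(k)/k\to\tau$ in probability, one sees that this centred variable tends in law to $N(0,q)$. Its variance tends to $q$, so its square is uniformly integrable. Thus $\psi_k''$ converges locally uniformly to the second derivative of $e^{-qy^2/2}$. For fixed $u\in\R$, there are therefore $\delta_k\to0$ with
\[
|\psi_k(y)e^{qy^2/2}-1|\leq\delta_ky^2,\qquad|y|\leq2|u| .
\]
Let $J_l$ be the indicator of $\{\rho\leq l,\ Z_l\geq n,\ Z_\rho+\cdots+Z_l\leq2V\}$. Then $J_l/V$ is $\F_l$-measurable. Put
\[
\mathcal E_j=\exp\Bigl\{\sum_{l<j}J_l\Bigl(\frac{\ii u\zeta_l}{V^{1/2}}+\frac{qu^2Z_l}{2V}\Bigr)\Bigr\},\qquad j\leq n .
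\]
We have $|\mathcal E_j|\leq e^{qu^2}$ and
\[
\sum_{l<n}\bigl|E[\mathcal E_{l+1}-\mathcal E_l\mid\F_l]\bigr|\leq2u^2e^{qu^2}\sup_{k\geq n}\delta_k\to0 .
\]
For fixed $L$, $P[\mathcal E_L=1]\to1$ as $n\to\infty$. So $E[I_\Gamma\mathcal E_n]\to P[\Gamma]$ for every $\Gamma\in\F_L$. By approximation of its density in mean, the expectation of $\mathcal E_n$ under $P'$ tends to one. On $\Omega_n$ we have $J_l=1$ for all $\rho\leq l<n$. Together with \eqref{eq:predict}, this gives
\[
V^{-1/2}\sum_{l=\rho}^{n-1}\zeta_l\tod N(0,q)\qquad\text{under }P'.
\]
By \eqref{eq:early} and \eqref{eq:predict}, $|V/Y_{n-1}-1|\leq C/K+o(1)$ on $\Omega_n$. Also, $\max_j|\widetilde M_j|\to0$ in $P'$-probability as $K\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $K\to\infty$ proves \eqref{eq:goal}.

Theorems \ref{thm:drift}(i) and \ref{thm:control}(i) follow from \eqref{eq:ratio}, \eqref{eq:goal} and the Cram\'er--Wold device. Under \eqref{eq:power}, $\varepsilon(k)=\mu d(k)$, $\tau=\mu$, and $\sum_{l<n}d(Z_l)\sim Y_{n-1}$ on $\D$. The consistency in Theorem \ref{thm:control}(ii) thus follows from \eqref{eq:ratio} and Proposition \ref{prop:basic}. The limit law follows from part (i), since on $\D$
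\begin{align*}
Y_{n-1}^{1/2}(\widehat\mu_n-\mu)&=(1+o(1))M_n,\\
Y_{n-1}^{1/2}(\widehat\tau_{m,n}-\tau_m)&=(1+o(1))\bigl(\sigma(\Delta_{n-1}/Y_{n-1})^{1/2}T_n+mM_n\bigr).
\end{align*}

\subsection*{The case $a<\infty$}

We use the following diffusion approximation (Durrett, 1996, Section 8.7). Consider a diffusion in $\R^d$ with continuous drift $\mathbf b$, continuous covariance $\mathbf a$, and a well-posed martingale problem. For each $n$, let a Markov chain on a subset of $\R^d$ have increment $\mathbf d$ from the state $x$. Suppose that, uniformly over bounded sets of states and for every $\eta>0$,
\[
nE[\mathbf d]-\mathbf b(x)\to0,\qquad nE[\mathbf d\mathbf d^{\top}]-\mathbf a(x)\to0,\qquad nE[|\mathbf d|^2I_{\{|\mathbf d|>\eta\}}]\to0 .
\]
If the initial states converge, then the chains observed at times $\lfloor nt\rfloor$ converge weakly, as processes, to the diffusion.

Now $\tau=1/m$. Choose $l_n\to\infty$ so slowly that
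\[
n^{-1}\Bigl(l_n+Y_{l_n}+\Bigl|\sum_{l<l_n}H_l\Bigr|\Bigr)\to0\qquad\text{in probability}.
\]
Then choose $k_n\to\infty$, with $k_n=o(n)$, so slowly that $P_\D[\inf_{l\geq l_n}Z_l\leq k_n]\to0$. From generation $l_n$ on, replace the control at each $k\leq k_n$ by a variable with mean $(k+a)/m$ supported on two consecutive integers. The modified and original processes coincide with $P_\D$-probability tending to one.

For the modified process, consider the Markov chain
\[
n^{-1}\Bigl(Z_{l_n+j},\ \sum_{l_n\leq l<l_n+j}H_l\Bigr),\qquad j\geq0 .
\]
Its first two moments satisfy the conditions above, with
\[
\mathbf b(x)=\begin{pmatrix}a\\0\end{pmatrix},\qquad
\mathbf a(x)=x_1^+\begin{pmatrix}v&\sigma c(h)/m\\ \sigma c(h)/m&s^2(h)/m\end{pmatrix}.
\]
The third condition holds because, given $Z_l=k$, the variables $(e_l^2+H_l^2)/(k\vee1)$ are uniformly integrable in $k$, both for the original and for the two-point controls. As in Step 5, this follows from convergence in law together with convergence of second moments, and it is here that (N) is used.

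The martingale problem is well posed. By the Yamada--Watanabe theorem the first coordinate is unique in law, and the second is conditionally Gaussian given the first. Starting from the origin, the solution is $(\X,\mathcal M)$ with
\[
\mathcal M_t=\frac{\sigma c(h)}{mv}(\X_t-at)+\Bigl(\frac{s^2(h)-\omega^2c(h)^2}m\Bigr)^{1/2}\int_0^t\X_u^{1/2}d\mathcal W'_u,
\]
where $\mathcal W'$ is a Brownian motion independent of $\X$. Since $Z_{l_n}/n\to0$, the convergence to $(\X,\mathcal M)$ holds conditionally on $\F_{l_n}$, in probability. Approximating the density of $P'$ by its conditional expectations given $\F_{l_n}$, we obtain it for the original process under $P'$. Writing $I=\int_0^1\X_t\,dt$ and using \eqref{eq:ratio}, we conclude that $Z_n/n\tod\X_1$ and $G_n(h)\tod\mathcal M_1(I/m)^{-1/2}$. This is the stated limit law.

It remains to study $E[Q]$. For $u\geq0$, $\lambda>0$ and $y=(\lambda v/2)^{1/2}$, the Laplace transform of a squared Bessel process (Revuz and Yor, 1999, Chapter XI) gives
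\[
E[e^{-u\X_1-\lambda I}]=\Bigl(\cosh y+\frac{uv}{2y}\sinh y\Bigr)^{-2a/v}.
\]
Differentiating at $u=0$, we get $E[\X_1e^{-\lambda I}]=ay^{-1}\tanh y\,(\cosh y)^{-2a/v}$. Now use $I^{-1/2}=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda I}d\lambda$. It follows that $(\X_1+a)I^{-1/2}$ is integrable, and that
\[
E[Q]=-\frac a{(\pi v)^{1/2}}\int_0^\infty\Bigl(1-\frac{\tanh y}y\Bigr)(\cosh y)^{-2a/v}\,\frac{d\lambda}{\lambda^{1/2}}<0 .
\]
This proves Theorem \ref{thm:drift}(ii). The limit law has mean $\omega c(h)E[Q]$, so it equals $N(0,s^2(h))$ exactly when $c(h)=0$. The final equivalence of the theorem follows. \qed

\section*{Appendix D. Proof of Theorem \ref{thm:slope}}

We may suppose that $s^2(h)=1$. As in Sriram et al.\ (2007) and Gonz\'alez et al.\ (2016, Appendix C), we reduce the problem to the last few generations. Here the reduction rests on a comparison with a random walk.

Let $q_k$ be the quantile function of $\log((1+Z_1)/(1+k))$ given $Z_0=k$. This variable tends in law to $\log(m\Lambda)$. For large $x$, the event $\{1+S_N\leq e^{-x}(1+N)\}$ forces $1+N\geq e^x$ and $S_N\leq mN/2$. So its probability is at most $Ce^{-x}$, uniformly in $N$. Together with \eqref{eq:lower}, this shows that
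\[
\sup_kP\bigl[1+Z_1\leq e^{-2x}(1+k)\mid Z_0=k\bigr]
\]
is integrable over $x>0$. Hence the negative part of $\inf_kq_k$ is integrable on $(0,1)$. As $k_0\to\infty$, $\inf_{k\geq k_0}q_k$ increases almost everywhere to the quantile function of $\log(m\Lambda)$. By monotone convergence, we can fix $k_0$ and $b>0$ such that $\underline q=\inf_{k\geq k_0}q_k$ has integral greater than $b$.

By the randomized probability integral transform, on an extension of the space there are i.i.d.\ uniform variables $U_l$ such that $\log((1+Z_{l+1})/(1+Z_l))=q_{Z_l}(U_l)$. The variables
\[
R_n=\max_{0\leq l\leq n}\exp\Bigl\{\sum_{l\leq i<n}\bigl(b-\underline q(U_i)\bigr)\Bigr\}
\]
are tight, by time reversal and the strong law. On $\D$, we have $Z_l\geq k_0$ for all $l$ beyond some finite random $L$, and then
\[
1+Z_l\leq R_ne^{-b(n-l)}(1+Z_n),\qquad L\leq l\leq n .
\]
Up to a finite random factor not depending on $n$, this bound extends to $l<L$. By Proposition \ref{prop:basic}, $N_l\leq\Delta_l\sim Y_{l+1}/m$ and $Z_n\leq Y_n\sim m\Delta_{n-1}$ on $\D$. Summing the geometric bound, we find that
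\[
R_n'=\max_{1\leq j\leq n}e^{bj}N_{n-j}/\Delta_{n-1}
\]
is tight under $P_\D$ as $n\to\infty$, and hence under $P'$.

Let $\chi_l=N_l^{-1/2}H_l$, with $\chi_l=0$ if $N_l=0$. Then $E[\chi_l^2]\leq1$. For fixed $J$,
\[
\sum_{J<j\leq n}\frac{N_{n-j}}{\Delta_{n-1}}\leq R_n'\sum_{j>J}e^{-bj},\qquad
\sum_{J<j\leq n}\frac{|H_{n-j}|}{\Delta_{n-1}^{1/2}}\leq(R_n')^{1/2}\sum_{J<j\leq n}e^{-bj/2}|\chi_{n-j}| .
\]
Both bounds tend to zero in $P'$-probability when $n\to\infty$ and then $J\to\infty$. It is therefore enough to prove that, for each $J$,
\[
\Xi_n=\Bigl(\sum_{j=1}^JN_{n-j}\Bigr)^{-1/2}\sum_{j=1}^JN_{n-j}^{1/2}\chi_{n-j}\tod N(0,1)\qquad\text{under }P'.
\]

Given $Z_l=k$, the triple $(N_l/k,\,Z_{l+1}/N_l,\,\chi_l)$ tends in law to $(\Lambda,m,\xi)$ as $k\to\infty$, where $\xi$ is standard normal and independent of $\Lambda$. Iterate this $J$ times using the Markov property. Given $Z_{n-J}=k\to\infty$, the weights $N_{n-j}/k$, $1\leq j\leq J$, converge to positive variables. Jointly with them, the $\chi_{n-j}$ converge to i.i.d.\ standard normal variables independent of the limiting weights. The conditional law of $\Xi_n$ thus tends to $N(0,1)$.

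Consequently, for every bounded continuous $f$, we have $E[f(\Xi_n)\mid\F_{n-J}]\to E[f(\xi)]$ a.s.\ on $\D$. The conditional expectations of the density of $P'$ given $\F_{n-J}$ converge in mean to its conditional expectation given $\bigvee_l\F_l$, which vanishes outside $\D$. Hence $\Xi_n\tod N(0,1)$ under $P'$. \qed

\section*{References}
\begin{description}
\item Anscombe, F.J., 1952. Large-sample theory of sequential estimation. Proc.\ Cambridge Philos.\ Soc.\ 48, 600--607.
\item Braunsteins, P., Hautphenne, S., Kerlidis, J., 2025. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.
\item Dion, J.-P., 1974. Estimation of the mean and the initial probabilities of a branching process. J.\ Appl.\ Probab.\ 11, 687--694.
\item Dion, J.-P., 1975. Estimation of the variance of a branching process. Ann.\ Statist.\ 3, 1183--1187.
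\item Durrett, R., 1996. Stochastic Calculus: A Practical Introduction. CRC Press.
\item Gonz\'alez, M., Mart\'inez, R., del Puerto, I., 2004. Nonparametric estimation of the offspring distribution and the mean for a controlled branching process. Test 13, 465--479.
\item Gonz\'alez, M., Mart\'inez, R., del Puerto, I., 2005a. Estimation of the variance for a controlled branching process. Test 14, 199--213.
\item Gonz\'alez, M., Molina, M., del Puerto, I., 2005b. Asymptotic behaviour of critical controlled branching processes with random control functions. J.\ Appl.\ Probab.\ 42, 463--477.
\item Gonz\'alez, M., Minuesa, C., del Puerto, I., 2016. Maximum likelihood estimation and expectation-maximization algorithm for controlled branching processes. Comput.\ Statist.\ Data Anal.\ 93, 209--227. Theorem numbers refer to arXiv:1407.5341.
\item Gonz\'alez, M., Minuesa, C., del Puerto, I., 2017. Minimum disparity estimation in controlled branching processes. Electron.\ J.\ Stat.\ 11, 295--325.
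\item Gonz\'alez, M., Minuesa, C., del Puerto, I., Vidyashankar, A.N., 2026. Large deviations for controlled branching processes: random slopes, harmonic moments, and transfer principles. arXiv:2609.23696.
\item Holst, L., 1981. Some conditional limit theorems in exponential families. Ann.\ Probab.\ 9, 818--830.
\item Rahimov, I., 2008. Asymptotic distribution of the CLSE in a critical process with immigration. Stochastic Process.\ Appl.\ 118, 1892--1908.
\item R\'enyi, A., 1958. On mixing sequences of sets. Acta Math.\ Acad.\ Sci.\ Hungar.\ 9, 215--228.
\item Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, third ed. Springer.
\item Sevast'yanov, B.A., Zubkov, A.M., 1974. Controlled branching processes. Theory Probab.\ Appl.\ 19, 14--24.
\item Sriram, T.N., Basawa, I.V., Huggins, R.M., 1991. Sequential estimation for branching processes with immigration. Ann.\ Statist.\ 19, 2232--2243.
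\item Sriram, T.N., Bhattacharya, A., Gonz\'alez, M., Mart\'inez, R., del Puerto, I., 2007. Estimation of the offspring mean in a controlled branching process with a random control function. Stochastic Process.\ Appl.\ 117, 928--946.
\item Steck, G.P., 1957. Limit theorems for conditional distributions. Univ.\ California Publ.\ Statist.\ 2, 237--284.
\item Wei, C.Z., Winnicki, J., 1990. Estimation of the means in the branching process with immigration. Ann.\ Statist.\ 18, 1757--1773.
\item Whitehead, J., 1986. Supplementary analysis at the conclusion of a sequential clinical trial. Biometrics 42, 461--471.
\item Yanev, N.M., 1976. Conditions for degeneracy of $\varphi$-branching processes with random $\varphi$. Theory Probab.\ Appl.\ 20, 421--428.
\end{description}

\end{document}
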